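\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[title]{appendix}

\newtheorem{assume}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\JM}{\mathcal{J}_M}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\err}{\tilde{\tau}_{1t}-\tau_{1t}}
\newcommand{\pto}{\overset{p}{\to}}

\title{Asymptotic Unbiasedness of Nonlinear Synthetic Controls:\\
A Short Proof and a Corrected Statement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Theorem 2 of \citet{tian} asserts that a synthetic control built from nearest neighbours is asymptotically unbiased when the outcome is an unknown monotonic function of a factor model. As printed, the theorem is false: the bias need not exist, however large the donor pool. We correct the statement and prove it by conditioning on the matching variables, which leaves a least squares variance bound and a counting argument to be checked. The proof uses no series expansion, no convergence rate for the neighbours and no pretreatment fit. It shows that the bias is $O(T_0^{-1/2})$ with $T_0$ pretreatment periods, once the donor pool exceeds a threshold that depends on the model. For shocks with a regular density, a separate elementary argument shows that $T_0^{T_0}$ control units suffice for the bias to vanish.
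\end{abstract}

\section{Introduction}

A synthetic control predicts the untreated outcome of a treated unit by a weighted average of control units. \citet{adh} bound its bias in a linear factor model. \citet{tian} passes the factor model through an unknown strictly monotonic function, allows negative weights, and restricts them to the nearest neighbours of the treated unit. The main theorem of that paper states that the bias vanishes under a growth condition on the number of control units. Its proof expands the mean outcome in a Taylor series, imports a rate for the matching discrepancy from \citet{ai}, and infers that each neighbour has nearly the same unobserved predictors as the treated unit. We know of no other proof.

We first show that the printed statement cannot be proved. In a linear Gaussian model satisfying all its assumptions, the estimation error is not integrable for any size of the donor pool. A second example shows that well behaved weights do not make every permitted growth rate sufficient. We therefore fall short of the literal statement, and prove a corrected one. It controls the size of the weights, asks for sufficiently fast growth, and makes explicit some sampling and boundedness conditions listed in Remark \ref{rem:assume}.

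The proof avoids the unobserved predictors of the neighbours altogether. Given the matching variables, the expected outcome of a control unit is one bounded function $m$ of its own matching variables. The bias is then the sum of two terms. The first is the error of $m$ as a predictor for the treated unit, which is small because the best predictor does at least as well as least squares. The second is the variation of $m$ among the neighbours, which is small in a large donor pool for \emph{any} measurable function.

Both ideas have antecedents. The fact about measurable functions is due to \citet{stone}; see also \citet[Chapter 5]{dgl}. We include its short proof. \citet{ah} show, for entropy-regularised weights, that the bias of synthetic controls is governed by how well pretreatment information predicts the conditional mean outcome, and our first term is of that kind. \citet{feng} treats more general nonlinear factor models with a different estimator, which combines matching with local principal components. Our contribution is the correction of Tian's theorem and its reduction to these two ideas, together with an explicit growth rate for regular shocks.

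Section \ref{sec:est} describes the estimator and gives the counterexamples. Section \ref{sec:main} states the results, and Section \ref{sec:con} concludes. All proofs are in Appendix \ref{sec:proofs}.

\section{The Nonlinear Synthetic Control Estimator}\label{sec:est}

\subsection{Overview}

Unit 1 is treated after period $T_0$, and units $2,\dots,J+1$ are controls. Unit $i$ has predictors $H_i=(X_i',\mu_i')'$, where $X_i\in\R^k$ is observed and $\mu_i\in\R^f$ is not. Its untreated outcome satisfies
\begin{equation}\label{eq:model}
Y_{is}^0=F(H_i'\theta_s+\varepsilon_{is}),\qquad \E(Y_{is}^0\mid H_i)=G(H_i'\theta_s).
\end{equation}
The coefficients $\theta_s=(\beta_s',\lambda_s')'$ are nonrandom and may depend on $T_0$. The matching variables are $Z_i=(X_i',Y_{i1},\dots,Y_{iT_0})'\in\R^d$, where $d=k+T_0$, and we write $\ZZ=(Z_1,\dots,Z_{J+1})$.

Call $j\ne i$ a \emph{neighbour} of $i$ if fewer than $M$ units other than $i$ are strictly closer to $Z_i$ than $Z_j$ is, in Euclidean distance. Here $M\le J$. Let $\JM$ be the set of neighbours of unit 1. For a period $t>T_0$, the effect $\tau_{1t}=Y_{1t}-Y_{1t}^0$ is estimated by
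\[
\tilde\tau_{1t}=Y_{1t}-\sum_{j\in\JM}w_jY_{jt},\qquad \sum_{j\in\JM}w_j=1.
\]
We set $w_j=0$ outside $\JM$, and define
\[
W=\sum_j|w_j|,\qquad R=\max_{j\in\JM}\|Z_j-Z_1\|.
\]

\citet{tian} assumes that $F$ is strictly monotonic and $G$ is smooth, and that the shocks are independent with conditional mean zero and finite variance. The predictors are independent draws from a density bounded away from zero and infinity on a compact convex set. The probability of treatment is below $1-\rho$ for some $\rho>0$, and the rank condition in Assumption \ref{as:rank} below holds. Finally, $M>d$ and the fit is exact:
\begin{equation}\label{eq:fit}
\sum_{j\in\JM}w_jZ_j=Z_1.
\end{equation}
Theorem 2 of that paper asserts that $\E(\err)\to0$ as $T_0\to\infty$ if $J=O(T_0^{b(T_0)})$, where $b\ge1$ and $b'>0$. Its proof uses the reverse bound $T_0^{b(T_0)}=O(J)$, which is evidently the intended one.

\subsection{Discussion}

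The following examples satisfy all these assumptions, with treatment assigned at random. They apply to both readings of the growth condition.

\begin{example}[The bias need not exist]\label{ex:one}
Let $f=1$, let $H_i$ be uniform on $[0,1]^{k+1}$, and take $F(y)=y$, $\beta_s=0$, $\lambda_s=1$ and standard normal shocks independent of the predictors. Take $M=d+1$, the value used in Tian's proof, and any $J\ge M$. The $Z_i$ have a positive continuous density on $(0,1)^k\times\R^{T_0}$. Almost surely they are in general position and their distances are distinct, so the exact-fit weights exist and are unique.

Condition on all $Z_i$ with $i\ne2$. Let $\ell$ be a nonzero affine function vanishing at the $d$ controls, other than unit 2, that are closest to $Z_1$. Then $\ell(Z_1)\ne0$. If $Z_2$ lies in a small enough ball around one of these $d$ points, $\JM$ consists of them and unit 2. Applying $\ell$ to \eqref{eq:fit} then gives $w_2=\ell(Z_1)/\ell(Z_2)$. The ball is centred on the hyperplane $\ell=0$, so $1/|\ell|$ is not integrable over it, and $\E|w_2|=\infty$. Since $\varepsilon_{2t}$ is symmetric and independent of everything else,
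\[
\E|\err|\ge\E|w_2|\,\E|\varepsilon_{2t}|=\infty .
\]
The phenomenon is akin to the infinite unconditional variance of local polynomial regression \citep{sg}.
\end{example}

\begin{example}[The function $b$ cannot be arbitrary]\label{ex:two}
Let $k=0$, $f=1$, $F=\exp$ and $\varepsilon_{is}=0$, and let $U_i=e^{\mu_i}$ be uniform on $[1,2]$. Take $\lambda_s=1$ for $s\le T_0$, $\lambda_t=2$, and $M=J>T_0$. Fit $U_1$ exactly using the smallest and largest control values $U_-$ and $U_+$. Then $W\le2/(U_+-U_-)$. This has a bounded second moment for $J\ge4$, because the range of four uniform variables has density $12x^2(1-x)$. Yet, however fast $J$ grows,
\[
\E(\err)=\E[(U_1-U_-)(U_1-U_+)]\to-1/6 .
\]
\end{example}

A correct statement must thus restrict the weights, and must let $b$ depend at least on $M$. The original argument also needs care when it passes from $Z_j$ to $\mu_j$. It treats the shocks of a neighbour as averaging out over time, although the neighbour was selected from a huge pool partly on account of those shocks. Conditioning on $\ZZ$ accounts for this selection automatically.

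\section{Asymptotic Unbiasedness with Nonlinearity}\label{sec:main}

The bounds in the first three assumptions are uniform in $s$, $T_0$ and $J$.

\begin{assume}\label{as:out}
Model \eqref{eq:model} holds with $F:\R\to\R$ strictly monotonic and $G$ continuously differentiable. Both $\|\theta_s\|$ and $\E(|Y_{is}^0|\mid H_i)$ are bounded.
\end{assume}

\begin{assume}\label{as:sample}
The units are independent. The predictors of the controls have a common density $q$, bounded away from zero and infinity on its compact convex support $\HH$, and $H_1$ has a density at most $\kappa q$. Given $H_i$, the shocks are independent over time with mean zero, and their conditional law is the same for every unit. Also $\E\varepsilon_{is}^2\le\sigma^2$.
\end{assume}

\begin{assume}\label{as:rank}
All eigenvalues of $T_0^{-1}\sum_{s\le T_0}\lambda_s\lambda_s'$ are at least $\xi>0$.
\end{assume}

\begin{assume}\label{as:w}
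$M$ depends only on $T_0$, and the weights are Borel functions of $\ZZ$. For each fixed $T_0$, the variables $W$, indexed by $J$, are uniformly integrable.
\end{assume}

\begin{remark}\label{rem:assume}
Besides Assumption \ref{as:w}, we have added two things to the printed hypotheses. The first is that the shocks have a common law across units and remain independent given the predictors. The original proof relies on this when it applies a result for independent draws from one density to the $Z_j$, and when it integrates out the posttreatment shocks. The second is the uniform boundedness of coefficients and moments, as in the usual proof for the linear case.

The constant $\kappa$ allows selection on unobservables. Identically distributed predictors give $\kappa=1$. If we instead condition on treatment status in a population with treated share $p$, Tian's overlap condition gives $\kappa=1/(p\rho)$.
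\end{remark}

\begin{remark}
We require neither \eqref{eq:fit} nor $M>d$, and $G$ need not equal its Taylor series. Non-negative weights have $W=1$. Assumption \ref{as:w} also allows negative weights, whose size may grow arbitrarily fast with $T_0$.
\end{remark}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:out}--\ref{as:w}, there is a smooth function $b$ with $b\ge1$ and $b'>0$ such that
\[
\E(\err)=O(T_0^{-1/2})\quad\text{as }T_0\to\infty,\qquad\text{whenever }T_0^{b(T_0)}=O(J).
\]
The function $b$ may depend on the model, on $M$ and on the weighting rule.
\end{theorem}

Uniform integrability serves only to take the final expectation. For the conditional bias, the natural exact-fit weights need no such assumption, even in Example \ref{ex:one}.

\begin{corollary}\label{cor:cond}
Let Assumptions \ref{as:out}--\ref{as:rank} hold, let $Z_2$ have a Lebesgue density, and let $M=M(T_0)>d$. Use the exact-fit weights of least Euclidean norm. Then there is a function $b$ as above such that $\E(\err\mid\ZZ)\pto0$ whenever $T_0^{b(T_0)}=O(J)$.
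\end{corollary}

Theorem \ref{thm:main} allows shocks that are discrete, heteroskedastic or distributed differently in each period, and it does not identify $b$. The next condition yields an explicit rate, still for every strictly monotonic $F$. It covers normal, logistic and Laplace shocks, and Student shocks with finite variance.

\begin{assume}\label{as:dens}
The shocks are i.i.d.\ and independent of the predictors. They have a fixed positive continuous density $g$, and $|\log g(u)|/(1+u^2)$ is bounded.
\end{assume}

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{as:out}--\ref{as:rank} and \ref{as:dens} hold. Let $T_0\to\infty$ with $\log M=o(T_0)$ and $J^{1/d}/\sqrt d\to\infty$. If the weights are Borel functions of $\ZZ$ and $W$ is uniformly integrable along this sequence, then $\E(\err)\to0$. In particular, the bias vanishes whenever $T_0^{b(T_0)}=O(J)$ with $b(T_0)=T_0$.
\end{theorem}

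\begin{remark}
The growth condition is used only to obtain $R\pto0$, which is also its purpose in \citet{tian}. That paper asks for $J^{1/(d+1)}\to\infty$, applying a fixed-dimension rate as the dimension grows. The extra factor $\sqrt d$ is necessary for this step. In Example \ref{ex:one} the density of $Z_j$ is at most 1, so the volume of a ball gives $\Pr(R\le r)\le J(2\pi er^2/d)^{d/2}$. Hence $R\pto0$ forces $J^{1/d}/\sqrt d\to\infty$.
\end{remark}

\section{Conclusion}\label{sec:con}

With a condition on the weights and a sufficiently large donor pool, the nearest-neighbour synthetic control is asymptotically unbiased for nonlinear outcomes. Conditioning on the matching variables reduces this to a least squares bound and Stone's lemma. For regular shocks the required growth is explicit. We have not determined whether a universal rate exists for arbitrary shock distributions, or whether exact fit permits slower growth than in Theorem \ref{thm:rate}.

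\begin{appendices}
\section{Proofs}\label{sec:proofs}

By Assumption \ref{as:sample}, any event is at most $\kappa$ times as probable as it would be if unit 1 were distributed like a control. The same holds for expectations of non-negative variables. Write $\varphi(h)=G(h'\theta_t)$. Fix $A\ge1$ that bounds $\|\theta_s\|$ and $2|h'\theta_s|$ for all $s$ and all $h\in\HH$, and let $L$ be a Lipschitz constant for $G$ on $[-A,A]$.

\begin{lemma}[\citealp{stone}]\label{lem:stone}
Let $Z_1,Z_2,\dots$ be i.i.d.\ in $\R^d$, let $m:\R^d\to\R$ be Borel, and fix $M$. Then $\Delta=\max_{j\in\JM}|m(Z_j)-m(Z_1)|\pto0$ as $J\to\infty$.
\end{lemma}

\begin{proof}
Cover $\R^d\setminus\{0\}$ by finitely many cones, say $\gamma$, within each of which all angles are below $60^\circ$. If $u,v$ lie in one cone and $\|u\|\le\|v\|$, then $\|v-u\|<\|v\|$. So, in each cone with apex $Z_1$, only the $M$ units closest to the apex can have unit 1 as a neighbour (break ties arbitrarily). Exchanging units $1$ and $j$ therefore gives, for any Borel set $K$,
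\begin{align*}
\sum_j\Pr(j\in\JM,\ Z_j\ne Z_1,\ Z_j\notin K)
&=\sum_j\Pr(1\text{ is a neighbour of }j,\ Z_j\ne Z_1,\ Z_1\notin K)\\
&\le\gamma M\Pr(Z_1\notin K).
\end{align*}
Given $\eta>0$, Lusin's theorem provides a compact $K$ with $\Pr(Z_1\notin K)\le\eta$, on which $m$ is uniformly continuous. Outside an event of probability $(1+\gamma M)\eta$, unit 1 and all its neighbours lie in $K$. Moreover $R\to0$ almost surely, since $Z_1$ almost surely lies in the support of its law. As $\eta$ is arbitrary, $\Delta\pto0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $m(z)=\E(\varphi(H_2)\mid Z_2=z)$, choosing a bounded Borel version. The units are independent, and $\varepsilon_{it}$ is independent of $Z_i$ given $H_i$. Hence $\E(Y_{it}^0\mid\ZZ)=\E(\varphi(H_i)\mid\ZZ)$, which equals $m(Z_i)$ for a control. The weights are functions of $\ZZ$ and sum to one, so
\begin{equation}\label{eq:split}
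\E(\err\mid\ZZ)=\E\big(\varphi(H_1)-m(Z_1)\mid\ZZ\big)+\sum_{j\in\JM}w_j\big(m(Z_1)-m(Z_j)\big).
\end{equation}
The error $\err$ is integrable, because $\E W<\infty$ and $\E(|Y_{it}^0|\mid\ZZ)$ is bounded.

For the first term, put $S=\sum_{s\le T_0}\lambda_s\lambda_s'$ and consider the infeasible least squares estimate
\[
\hat\mu=S^{-1}\sum_{s\le T_0}\lambda_s\big(F^{-1}(Y_{2s})-X_2'\beta_s\big)=\mu_2+S^{-1}\sum_{s\le T_0}\lambda_s\varepsilon_{2s}.
\]
It is a function of $Z_2$. The shocks are uncorrelated, so $\E[\lambda_t'(\hat\mu-\mu_2)]^2\le\sigma^2\lambda_t'S^{-1}\lambda_t\le\sigma^2A^2/(\xi T_0)$. Truncate $X_2'\beta_t+\hat\mu'\lambda_t$ to $[-A,A]$ and apply $G$. This predicts $\varphi(H_2)$ from $Z_2$ with root mean squared error at most $L\sigma A/\sqrt{\xi T_0}$. The conditional mean $m(Z_2)$ does at least as well, and so
\begin{equation}\label{eq:first}
\E|\varphi(H_1)-m(Z_1)|\le\kappa\,\E|\varphi(H_2)-m(Z_2)|\le\frac{\kappa L\sigma A}{\sqrt{\xi T_0}}.
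\end{equation}

The second term of \eqref{eq:split} is at most $W\Delta$ in absolute value. For fixed $T_0$, $\Delta$ is bounded and tends to zero in probability, by Lemma \ref{lem:stone} and the comparison with factor $\kappa$. Since $W$ is uniformly integrable, there is a $J^*(T_0)$ such that $\E(W\Delta)\le T_0^{-1/2}$ for all $J\ge J^*(T_0)$.

Take any smooth $b\ge1$ with $b'>0$ and $T_0^{b(T_0)-1}\ge J^*(T_0)$ for all integers $T_0\ge2$. If $T_0^{b(T_0)}=O(J)$, then $J\ge J^*(T_0)$ for large $T_0$, and both terms have expectation $O(T_0^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cond}]
Fix $T_0$. Given $Z_1$ and the distance $r$ to the $(M+1)$th closest control, the neighbours, in random order, are independent draws from the law of $Z_2$ restricted to the ball of radius $r$ about $Z_1$ \citep[Proposition 2.1]{bcg}. As $J\to\infty$ we have $r\to0$. By Lebesgue's differentiation theorem, for almost every $Z_1$ this law, centred and rescaled, tends in total variation to the uniform law on the unit ball. Centring and rescaling do not change the weights, and $M>d$ uniform points almost surely span $\R^d$ affinely. Thus $W$ converges in distribution to a finite variable, and $W\Delta\pto0$.

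Choose $J^*(T_0)$ so that $\Pr(W\Delta>1/T_0)\le1/T_0$ for $J\ge J^*(T_0)$, and choose $b$ as before. The conditional expectation in \eqref{eq:split} is well defined because $\E(|\err|\mid\ZZ)<\infty$ almost surely. The result follows from \eqref{eq:split} and \eqref{eq:first}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $\Gamma=\max_{j\in\JM}\|H_j-H_1\|$. Integrating out the period-$t$ shocks gives $|\E(\err)|\le LA\,\E(W\Gamma)$. Since $\Gamma$ is bounded, it suffices to prove $\Gamma\pto0$. We show that a control with distant predictors is exponentially less likely to fall near $Z_1$ than one with close predictors. The use of a finite net and Hellinger affinities follows the classical consistency proofs of \citet{wald} and \citet{lecam}. Below, $C$ denotes constants independent of $T_0$ and $J$.

\emph{Step 1: $R\pto0$.} Fix $r\in(0,1)$ and $K>0$, and partition $\R^d$ into cubes of diameter $r$. Those meeting $\{\|z\|_1\le Kd\}$ lie in $\{\|z\|_1\le(K+1)d\}$, whose volume is at most $(2e(K+1))^d$. Their number is therefore at most $n=(2e(K+1)\sqrt d/r)^d$. Among these cubes, the ones holding $M$ or fewer units hold at most $Mn$ units in total. If the cube of $Z_1$ holds more than $M$ units, then $R\le r$. Exchangeability, the comparison with factor $\kappa$, and $\E\|Z_1\|_1\le Cd$ give
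\[
\Pr(R>r)\le C/K+\kappa Mn/(J+1).
\]
The last term tends to zero by the growth conditions, and $K$ is arbitrary.

\emph{Step 2: distant predictors have small likelihood.} Fix $\eta>0$ and condition on $H_1=h_1=(x_1',\mu_1')'$. All bounds will be uniform in $h_1$. For $h=(x',\mu')'\in\HH$, put $a_s(h)=(h_1-h)'\theta_s\in[-A,A]$, and let
\[
B=\{h\in\HH:\|h-h_1\|\ge\eta,\ \|x-x_1\|\le r_0\}.
\]
By Assumption \ref{as:rank}, for $h\in B$,
\[
\Big(T_0^{-1}\sum_{s\le T_0}a_s(h)^2\Big)^{1/2}\ge\sqrt\xi(\eta-r_0)-Ar_0\ge\sqrt\xi\,\eta/2,
\]
once $r_0>0$ is small enough. So a fixed positive fraction of the periods have $|a_s(h)|\ge\sqrt\xi\,\eta/4$. The affinity $\int\sqrt{g(u)g(u+a)}\,du$ is continuous in $a$, at most 1, and strictly below 1 for $a\ne0$. Hence there is a $c>0$ such that, for all $h\in B$,
\[
\Lambda(h)=\prod_{s\le T_0}\frac{g(\varepsilon_{1s}+a_s(h))}{g(\varepsilon_{1s})}
\qquad\text{satisfies}\qquad \E\Lambda(h)^{1/2}\le e^{-2cT_0}.
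\]
By Markov's inequality, $\Pr(\Lambda(h)>e^{-2cT_0})\le e^{-cT_0}$.

\emph{Step 3: from densities to intervals.} For $\delta\in(0,1)$, call an interval $I\ni v$ \emph{admissible at $v$} if either $I\subset[v-\delta,v+\delta]$ or $|v|>1/\delta$. Define
\[
\omega_\delta(v)=\sup\left|\log\frac{\int_Ig(u+\tilde a)\,du}{\min(|I|,1)\,g(v+a)}\right|,
\]
over admissible $I$ of positive length and $a,\tilde a\in[-A,A]$ with $|a-\tilde a|\le A\delta$. By continuity, $\omega_\delta(v)\to0$ as $\delta\to0$ for each $v$. Treating $|I|\le1$ and $|I|>1$ separately gives
\[
\omega_\delta(v)\le2\sup_{|a|\le A+1}|\log g(v+a)|\le C(1+v^2).
\]
By dominated convergence we can fix $\delta$ with $\E\omega_\delta(\varepsilon_{1s})<c/2$. Choose a $\delta$-net of $B$, contained in $B$, whose size is bounded in terms of $\HH$ and $\delta$. Let $\Omega$ be the event that $\sum_{s\le T_0}\omega_\delta(\varepsilon_{1s})\le cT_0/2$ and that $\Lambda\le e^{-2cT_0}$ on the net. By Step 2 and the law of large numbers, $\Pr(\Omega)\to1$.

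For $h\in B$, let $h^\circ$ be a net point within $\delta$ of $h$, and let $h^\delta=h_1+\delta(h-h_1)\in\HH$. Then $|a_s(h)-a_s(h^\circ)|\le A\delta$ and $|a_s(h^\delta)|\le A\delta$. Using the definition of $\omega_\delta$ twice, for every $I$ admissible at $\varepsilon_{1s}$,
\begin{equation}\label{eq:interval}
\int_Ig(u+a_s(h))\,du\le e^{2\omega_\delta(\varepsilon_{1s})}\,\frac{g(\varepsilon_{1s}+a_s(h^\circ))}{g(\varepsilon_{1s})}\int_Ig(u+a_s(h^\delta))\,du .
\end{equation}

\emph{Step 4: from intervals to balls.} Condition also on the shocks of unit 1, and suppose that $\Omega$ holds. A control with predictors $h$ has outcomes $F(h_1'\theta_s+u_s)$, where the $u_s$ are independent with densities $g(\cdot+a_s(h))$. Let $p(h,r)$ be the probability that it lies within distance $r$ of $Z_1$, that is, that
\begin{equation}\label{eq:ball}
\|x-x_1\|^2+\sum_{s\le T_0}\big[F(h_1'\theta_s+u_s)-F(h_1'\theta_s+\varepsilon_{1s})\big]^2\le r^2 .
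\end{equation}
The infimum of $|F(y+\delta)-F(y)|$ over $|y|\le A+1+1/\delta$ is positive. Indeed, $F$ is strictly monotonic, and each such $[y,y+\delta]$ contains one of finitely many grid intervals of length $\delta/2$. Fix $r_1\in(0,r_0]$ below this infimum.

For $r\le r_1$, monotonicity shows that each section of \eqref{eq:ball} in a single variable $u_s$ is empty or an interval admissible at $\varepsilon_{1s}$. Apply \eqref{eq:interval} to one variable at a time, by Fubini's theorem. Then move $x$ to $x_1+\delta(x-x_1)$, which only enlarges the event. We obtain
\[
p(h,r)\le e^{cT_0}\Lambda(h^\circ)\,p(h^\delta,r)\le e^{-cT_0}p(h^\delta,r)\qquad(h\in B,\ r\le r_1).
\]
Integrate against $q$. The map $h\mapsto h^\delta$ has Jacobian $\delta^{k+f}$, and $q$ is bounded above and below on $\HH$. Writing $D_j=\|Z_j-Z_1\|$, we have, still conditionally on unit 1,
\begin{equation}\label{eq:dom}
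\Pr(H_j\in B,\ D_j\le r)\le Ce^{-cT_0}\Pr(D_j\le r)\qquad(r\le r_1).
\end{equation}

Given all the other units, the event $\{j\in\JM,\ D_j\le r_1\}$ has the form $\{D_j\le r\}$ with $r\le r_1$, so \eqref{eq:dom} applies to it. The distances have no atoms, so there are exactly $M$ neighbours. Summing over $j$, the conditional probability that some neighbour has $D_j\le r_1$ and $H_j\in B$ is at most $CMe^{-cT_0}$. Finally, $D_j\le r_1$ implies $\|X_j-X_1\|\le r_0$. Removing the conditioning,
\[
\Pr(\Gamma\ge\eta)\le\Pr(\Omega^c)+\Pr(R>r_1)+CMe^{-cT_0}\to0 .\qedhere
\]
\end{proof}
\end{appendices}

\begin{thebibliography}{99}

\bibitem[Abadie et~al.(2010)]{adh}
Abadie, A., Diamond, A., and Hainmueller, J. (2010). Synthetic control methods for comparative case studies: Estimating the effect of California's tobacco control program. \emph{Journal of the American Statistical Association}, 105:493--505.

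\bibitem[Abadie and Imbens(2006)]{ai}
Abadie, A. and Imbens, G.~W. (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica}, 74:235--267.

\bibitem[Arkhangelsky and Hirshberg(2023)]{ah}
Arkhangelsky, D. and Hirshberg, D. (2023). Large-sample properties of the synthetic control method under selection on unobservables. arXiv:2311.13575.

\bibitem[Biau et~al.(2012)]{bcg}
Biau, G., C\'erou, F., and Guyader, A. (2012). New insights into approximate Bayesian computation. arXiv:1207.6461.

\bibitem[Devroye et~al.(1996)]{dgl}
Devroye, L., Gy\"orfi, L., and Lugosi, G. (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.

\bibitem[Feng(2026)]{feng}
Feng, Y. (2026). Causal inference in possibly nonlinear factor models. arXiv:2008.13651, first version 2020.

\bibitem[Le~Cam(1973)]{lecam}
Le~Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Annals of Statistics}, 1:38--53.

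\bibitem[Seifert and Gasser(1996)]{sg}
Seifert, B. and Gasser, T. (1996). Finite-sample variance of local polynomials: Analysis and solutions. \emph{Journal of the American Statistical Association}, 91:267--275.

\bibitem[Stone(1977)]{stone}
Stone, C.~J. (1977). Consistent nonparametric regression. \emph{Annals of Statistics}, 5:595--620.

\bibitem[Tian(2023)]{tian}
Tian, W. (2023). The synthetic control method with nonlinear outcomes: Estimating the impact of the 2019 anti-extradition law amendments bill protests on Hong Kong's economy. arXiv:2306.01967.

\bibitem[Wald(1949)]{wald}
Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics}, 20:595--601.

\end{thebibliography}
\end{document}
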